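\documentclass{article}
\usepackage{amsthm,amssymb,amsfonts,amsmath}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\newcommand{\cH}{\mathcal H}
\newcommand{\cU}{\mathcal U}
\newcommand{\cM}{\mathcal M}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cD}{\mathcal D}
\newcommand{\EE}{\mathbb E}

\title{The exact threshold for robust linear stabilization of multi-dimensional coupled wave equations with a time-delayed internal control}
\author{Claude}
\date{Autonomous unpublished manuscript}

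\begin{document}
\maketitle

\begin{abstract}
We study two wave equations coupled by velocities on a smooth bounded domain of $\mathbb R^n$, $n\ge2$, with an internal control acting as $\mu_1v(t)+\mu_2v(t-\tau)$. The condition $|\mu_2|<|\mu_1|$ is the usual hypothesis for stability under velocity feedback, and predictors based on an exact model can dispense with it. We prove that it is necessary for every linear causal feedback, time-varying or not, once uniform stability is required to survive small smooth spatial perturbations of the wave speed. If $|\mu_2|\ge|\mu_1|$, each such feedback fails, for a residual set of speeds, to reduce the worst-case energy by any factor in any time. This holds even if the delay is known and the whole state is measured. If $0<|\mu_2|<|\mu_1|$, one feedback acting on the first equation stabilizes all the speeds for which the system is observable. In that case, a linear feedback can make the energy norm decay at a rate larger than $\frac2\tau\log|\mu_1/\mu_2|$ only for a meagre set of speeds, and this bound is sharp when the control acts on the whole state. The threshold theorem extends to finitely many delays and to a single wave equation. The proof shows that a linear controller cannot predict a high-frequency wave. It combines Gaussian beams, the finite speed of propagation and the polynomial method of query complexity.
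\end{abstract}

\section{Introduction}\label{intro}

The stabilization of a wave equation by a localized damping is governed by the rays of geometrical optics: the energy decays exponentially under the geometric control condition (GCC) of \cite{BLR}. For two wave equations coupled by velocities, a single damping is enough when the speeds are equal and the coupling and damping regions are suitably placed \cite{AWY,GKMW}. An attractive feature of such dampings is that they can be implemented without knowing the medium in which the waves travel.

Time delays change this picture, as was first shown in \cite{DLP}. For a scalar wave equation with the damping $a(x)[\mu_1u_t(t)+\mu_2u_t(t-\tau)]$, Nicaise and Pignotti \cite{NP} proved exponential stability when $0<\mu_2<\mu_1$, under a geometric assumption. They also exhibited destabilizing delays when $\mu_2\ge\mu_1$. Moumni, Mehdaoui, Salhi and Tilioua \cite{MMST} carried the sufficient condition over to wave equations coupled by velocities, and observed instability numerically for $\mu_2>\mu_1$. These works concern one particular feedback law. They leave open whether the threshold $\mu_2=\mu_1$ is a limitation of that law or of the system.

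The existing evidence points in both directions. Delays can be compensated by predictors built from a model of the plant \cite{Artstein,Krstic,GXH}, and for a beam equation Shang and Xu \cite{SX} showed in this way that $|\mu_1|\ne|\mu_2|$ suffices. On the other hand, many stabilizing laws for hyperbolic systems are destroyed by small errors in the delay \cite{LRW,AAMD,MBA}. These negative results are proved in the frequency domain and concern time-invariant controllers. That restriction matters. Switching can turn a delayed term into a stabilizing one \cite{ANP}, and in finite dimension linear periodic controllers tolerate arbitrarily large uncertainty in the delay \cite{MD}. We know of no earlier obstruction for these wave systems that applies to all linear controllers.

This paper provides such an obstruction and shows that it sets in exactly at the threshold of \cite{NP,MMST}. We consider the system
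\begin{equation}\label{system}
\begin{cases}
u_{tt}-\dv(\kappa\nabla u)+b\,y_t=\sqrt a\,\big[\mu_1v(x,t)+\mu_2v(x,t-\tau)\big], &\text{in }\Omega\times(0,\infty),\\
y_{tt}-\dv(\kappa\nabla y)-b\,u_t=0, &\text{in }\Omega\times(0,\infty),\\
u=y=0, &\text{on }\partial\Omega\times(0,\infty),\\
(u,u_t,y,y_t)|_{t=0}=(u_0,u_1,y_0,y_1), &\text{in }\Omega,\\
v=0, &\text{in }\Omega\times(-\tau,0).
\end{cases}
\end{equation}
Throughout the paper, $\Omega$ is a bounded connected open subset of $\mathbb R^n$, $n\ge2$, with $C^\infty$ boundary. The function $a\in L^\infty(\Omega)$ is nonnegative, $b\in W^{1,\infty}(\Omega)$ is real, $\mu_1,\mu_2\in\mathbb R$ and $\tau>0$. The squared wave speed $\kappa$ belongs to
$$
\cM=\{\kappa\in C^\infty(\overline\Omega):\ \kappa>0\text{ on }\overline\Omega\},
$$
which is a Baire space for the $C^\infty$ topology. The choice $\kappa\equiv1$, $v=-\sqrt a\,u_t$ gives the equations of \cite{MMST}. We keep the same $\kappa$ in both equations, so the obstruction is unrelated to the known loss of stability for unequal speeds.

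We allow $v$ to be any linear function of the past of the whole state that is bounded on bounded time intervals. The feedback may depend on $\Omega,a,b,\mu_1,\mu_2,\tau$ and on a nominal speed. We ask for which true speeds it works. The results are as follows.
\begin{enumerate}
\item Let $|\mu_2|\ge|\mu_1|$. For every linear feedback there is a residual set of $\kappa\in\cM$ on which it does no better than the zero control. Whenever it is switched off, the worst-case ratio of the remaining energy to the initial energy is at least $1$ (Theorem \ref{main}). This holds for every bounded control operator, including controls acting everywhere on both equations.
\item Let $|\mu_2|<|\mu_1|$. Then a single feedback exponentially stabilizes System \eqref{system} for every $\kappa$ that can be uniformly stabilized at all (Theorem \ref{positive}). If the coupling region lies inside the damping region and satisfies the GCC, this includes a neighbourhood of $\kappa\equiv1$. Under these geometric assumptions, robust linear stabilization is therefore possible if and only if $|\mu_2|<|\mu_1|$ (Corollary \ref{iff}).
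\item Let $0<|\mu_2|<|\mu_1|$. A linear feedback can make the energy norm decay at a rate larger than $\frac2\tau\log|\mu_1/\mu_2|$ only for a meagre set of speeds. When the control acts on the whole state, every smaller rate is achieved for all speeds by one feedback (Theorem \ref{rate}).
\end{enumerate}
The first two results are proved for any finite number of delays.

The idea is that, when $|\mu_2|\ge|\mu_1|$, a successful controller has to anticipate the free wave. We place many small, separated perturbations of $\kappa$ along a ray, each of which can be on or off. A wave packet following the ray changes sign at each perturbation that is on, so its sign is the parity of the switches it has met. By the finite speed of propagation, the output of a linear controller is, up to a small error, a polynomial in the switches whose degree grows no faster than the packet travels. The output is therefore uncorrelated with the future of the packet. The comparison of a degree with a parity comes from the polynomial method of Beals et al.\ \cite{BBCMW}. Berry et al.\ \cite{BACS} used parity to show that quantum evolutions cannot be fast-forwarded. Here these ideas are implemented in a smooth medium by means of Ralston's Gaussian beams \cite{Ralston}. The limiting role of right half-plane zeros is classical for time-invariant control \cite{Zames}.

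The argument uses the linearity of the feedback, the boundedness of the control operator, the assumption $n\ge2$ and perturbations of the speed that vary in space. We make no claim about nonlinear or adaptive laws, boundary controls, one-dimensional domains, or uncertainty restricted to constant speeds.

The paper is arranged as follows. Section \ref{section2} defines the class of feedbacks and proves well-posedness. Section \ref{section3} contains the stability result. Section \ref{section4} proves that linear controllers cannot predict. Section \ref{section5} deduces the optimality of the threshold and the bound on the decay rate.

The letter $C$ denotes a positive constant that may change from line to line.

\section{Well-posedness}\label{section2}

We set $w=u+iy$. Without control, System \eqref{system} becomes
\begin{equation}\label{free}
w_{tt}-\dv(\kappa\nabla w)-ib\,w_t=0,\qquad w|_{\partial\Omega}=0.
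\end{equation}
We regard $\cH=H_0^1(\Omega;\mathbb C)\times L^2(\Omega;\mathbb C)$ as a \emph{real} Hilbert space, with the scalar products
$$
\langle(w,p),(\tilde w,\tilde p)\rangle_\kappa=\re\int_\Omega\big(\kappa\nabla w\cdot\nabla\overline{\tilde w}+p\,\overline{\tilde p}\big)\,dx .
$$
We write $\|\cdot\|_\kappa$ for the corresponding norms of vectors and operators, and omit the index when $\kappa\equiv1$. These norms are uniformly equivalent on each open set
$$
\cM_\Lambda=\{\kappa\in\cM:\ \Lambda^{-1}<\kappa<\Lambda\text{ on }\overline\Omega\},\qquad\Lambda>1.
$$
The operator
$$
\cA_\kappa(w,p)=\big(p,\ \dv(\kappa\nabla w)+ibp\big),\qquad D(\cA_\kappa)=(H^2\cap H^1_0)\times H^1_0,
$$
is skew-adjoint for $\langle\cdot,\cdot\rangle_\kappa$, and its domain does not depend on $\kappa$. It generates a group of isometries $G_\kappa(t)$.

Let $\cU$ be a real Hilbert space and $B\in\mathcal L(\cU,\cH)$. Let $J\ge2$, $0=\tau_1<\dots<\tau_J=\tau$ and $\mu_1,\dots,\mu_J\in\mathbb R$. We put
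$$
(k*v)(t)=\sum_{j=1}^J\mu_jv(t-\tau_j),\qquad \widehat k(s)=\sum_{j=1}^J\mu_je^{-s\tau_j},
$$
and consider the Cauchy problem
\begin{equation}\label{cauchy}
W'=\cA_\kappa W+B(k*v),\qquad W(0)=W_0,\qquad v(t)=0\ \text{ for }t<0.
\end{equation}
System \eqref{system} corresponds to $W=(w,w_t)$, $J=2$ and
\begin{equation}\label{Ba}
\cU=L^2(\Omega;\mathbb R),\qquad Bv=(0,\sqrt a\,v),\qquad B^*W=\sqrt a\,u_t .
\end{equation}

\begin{definition}
A \emph{linear feedback} is a linear map $\cK:C([0,\infty);\cH)\to L^2_{\rm loc}([0,\infty);\cU)$ such that, for every $T>0$, there is $C_T$ with
\begin{equation}\label{causal}
\|\cK W\|_{L^2(0,T;\cU)}\le C_T\sup_{0\le t\le T}\|W(t)\|\qquad\text{for all }W.
\end{equation}
The closed-loop system is \eqref{cauchy} with $v=\cK W$.
\end{definition}

Inequality \eqref{causal} implies causality: if $W=0$ on $[0,T]$, then $\cK W=0$ on $(0,T)$. The growth of $C_T$ is not restricted. The definition allows sampling, prescribed switching, time-varying gains, and well-posed linear observers and predictors with any amount of memory.

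We introduce the operators
$$
(\cD_\kappa v)(t)=\int_0^tG_\kappa(t-s)B(k*v)(s)\,ds,\qquad \cN_\kappa=\cK\cD_\kappa .
$$

\begin{theorem}\label{wellposed}
For every linear feedback $\cK$, every $\kappa\in\cM$ and every $W_0\in\cH$, the closed-loop system has a unique mild solution $W\in C([0,\infty);\cH)$. Its control is
\begin{equation}\label{series}
v=\sum_{l\ge0}\cN_\kappa^{\,l}\,\cK\big(G_\kappa(\cdot)W_0\big).
\end{equation}
For all $T>0$ and $\Lambda>1$ there is $C$ such that
\begin{equation}\label{powers}
\|\cN_\kappa^{\,l}\|_{\mathcal L(L^2(0,T;\cU))}\le C\,2^{-l}\qquad(l\ge0,\ \kappa\in\cM_\Lambda).
\end{equation}
For fixed $W_0$, the pair $(W,v)\in C([0,T];\cH)\times L^2(0,T;\cU)$ depends continuously on $\kappa$.
\end{theorem}

\begin{proof}
The closed-loop system is equivalent to $v=\cK(G_\kappa(\cdot)W_0)+\cN_\kappa v$. Hence existence, uniqueness and \eqref{series} follow from \eqref{powers}.

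Divide $(0,T)$ into $m$ intervals of length $h$. If $v$ is supported in one of them, then $\cD_\kappa v$ vanishes before that interval and is bounded by $C\sqrt h\,\|v\|_{L^2}$. Thus $\cN_\kappa=\cN'+\cN''$, where $\cN'$ is block diagonal with norm at most $C\sqrt h$, and $\cN''$ is strictly block triangular with norm at most $C$. Fix $m$ so that $\|\cN'\|\le1/4$. A product of these two operators vanishes if it contains $m$ factors $\cN''$. Therefore
$$
\|\cN_\kappa^{\,l}\|\le\sum_{j<m}\binom ljC^j4^{j-l}\le C'2^{-l}.
$$

If $\kappa_j\to\kappa$, then $G_{\kappa_j}(t)\to G_\kappa(t)$ strongly, locally uniformly in $t$. This follows from Duhamel's formula on the common domain, and then by density. So each term of \eqref{series} is continuous in $\kappa$, and the series converges locally uniformly in $\kappa$.
\end{proof}

As in \cite{NP,MMST}, the energy includes the commands still in transit:
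$$
E(t)=\frac12\|W(t)\|_\kappa^2+\frac12\int_{t-\tau}^t\|v(s)\|_\cU^2\,ds .
$$
We say that $\cK$ \emph{uniformly stabilizes} $\kappa$ if $\sup_{W_0\ne0}E(t)/E(0)\to0$ as $t\to\infty$. We say that it \emph{stabilizes $\kappa$ at the rate} $\gamma>0$ if
\begin{equation}\label{decay}
E(t)\le Ke^{-2\gamma t}E(0)\qquad(t\ge0,\ W_0\in\cH)
\end{equation}
for some $K$, which may depend on $\kappa$. It \emph{exponentially stabilizes} $\kappa$ if this holds for some $\gamma>0$.

To measure what the feedback has achieved by time $T$, we define
\begin{equation}\label{residual}
\begin{gathered}
Z_\kappa(T)W_0=\int_0^TG_\kappa(-t)Bv(t)\,dt,\qquad M_\kappa=\sum_{j=1}^J\mu_jG_\kappa(-\tau_j),\\
R_\kappa(T)=I+M_\kappa Z_\kappa(T).
\end{gathered}
\end{equation}
If $v$ is replaced by zero after time $T$, Duhamel's formula shows that the state is $G_\kappa(t)R_\kappa(T)W_0$ for $t\ge T+\tau$. So $\|R_\kappa(T)\|_\kappa^2$ is the worst-case fraction of the energy that remains when the controller is switched off at time $T$.

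\begin{lemma}\label{lemR}
The map $T\mapsto R_\kappa(T)$ is continuous in norm, and $\kappa\mapsto\|R_\kappa(T)\|_\kappa$ is lower semicontinuous. Moreover,
\begin{equation}\label{RE}
\|R_\kappa(T)W_0\|_\kappa\le CE(T)^{1/2}\qquad(T\ge0,\ \kappa\in\cM_\Lambda),
\end{equation}
where $C$ depends only on $\Lambda$, $B$ and $k$.
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality, $Z_\kappa$ is locally H\"older continuous in $T$. By Theorem \ref{wellposed}, $\|R_\kappa(T)\|_\kappa$ is a supremum of continuous functions of $\kappa$. Finally, \eqref{RE} follows from
$$
R_\kappa(T)W_0=G_\kappa(-T)W(T)+\sum_j\mu_j\int_{T-\tau_j}^TG_\kappa(-t-\tau_j)Bv(t)\,dt.\qedhere
$$
\end{proof}

\section{Stability result}\label{section3}

In this section $B$ is given by \eqref{Ba}. The arguments are standard, and we include them to identify what the later obstruction rules out. The relevant condition on the actuator is
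\begin{equation}\label{minphase}
\inf_{\re s\ge0}|\widehat k(s)|>0.
\end{equation}
For $J=2$ it is equivalent to $|\mu_2|<|\mu_1|$.

Let $\cM_{\rm obs}$ be the set of $\kappa\in\cM$ for which there are $T_0,C>0$ such that
\begin{equation}\label{obs}
\|W_0\|_\kappa^2\le C\int_0^{T_0}\|B^*G_\kappa(t)W_0\|_\cU^2\,dt\qquad(W_0\in\cH).
\end{equation}
We first check that $\cM_{\rm obs}$ has interior points under the following assumption.

\medskip
\noindent\textbf{(G)} We have $a\ge a_0>0$ a.e.\ on the intersection $\omega$ of $\Omega$ with an open neighbourhood of $\supp b$. Moreover, $|b|\ge b_0>0$ on an open set $\omega_b\subset\Omega$ that satisfies the GCC for $\kappa\equiv1$: every generalized ray meets $\omega_b$ within a fixed time.
\medskip

In \cite{MMST} the GCC is stated for the damping region. The observability theorem of \cite{GKMW} invoked there requires it for the coupling region, and we follow \cite{GKMW} on this point.

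\begin{lemma}\label{lemobs}
If {\rm(G)} holds, then $\cM_{\rm obs}$ contains a neighbourhood of $\kappa\equiv1$.
\end{lemma}

\begin{proof}
Under the GCC, the Dirichlet solutions of the scalar equation $\phi_{tt}=\dv(\kappa\nabla\phi)$ satisfy
\begin{equation}\label{scalarobs}
\|(\phi,\phi_t)(0)\|_\kappa^2\le C\int_0^{T_1}\!\!\int_{\omega_b}|\phi_t|^2\,dx\,dt
\end{equation}
for some $T_1$ and $C$. This is \cite{BLR} for $\kappa\equiv1$, and the property persists under small Lipschitz perturbations of the coefficients \cite{BDLR}. Fix $\kappa$ satisfying \eqref{scalarobs}, and put $T=T_1+4$ and $Q=\Omega\times(0,T)$.

Let $w=u+iy$ be a regular solution of \eqref{free} with $\|W_0\|_\kappa=1$, and let $\eta=\|\sqrt a\,u_t\|_{L^2(Q)}+\|w\|_{L^2(Q)}$. Note that $\eta\le C$. Multiply the equation of $u$ by $\chi u$, where $\chi\ge0$ is smooth, equals $1$ on $\supp b\times[1,T-1]$, and vanishes for $x\in\Omega\setminus\omega$ and near $t=0,T$. This gives
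$$
\int_1^{T-1}\!\!\int_{\supp b}|\nabla u|^2\,dx\,dt\le C\eta .
$$
Next let $0\le\zeta\in C_c^\infty(1,T-1)$ equal $1$ on $[2,T-2]$. Multiplying the equations of $u$ and $y$ by $\zeta by_t$ and $\zeta bu_t$, respectively, we obtain
$$
\int_Q\zeta b^2(y_t^2-u_t^2)=\int_Q\zeta'b\,(u_ty_t+\kappa\nabla u\cdot\nabla y)-\int_Q\zeta\kappa\,\nabla b\cdot(y_t\nabla u+u_t\nabla y).
$$
Hence $\int_Q\zeta b^2|w_t|^2\le C\eta^{1/2}$. We apply \eqref{scalarobs} on $(2,T-2)$, treating $ibw_t$ as a source term, and find $1\le C\eta^{1/2}$. By homogeneity and density, $\|W_0\|_\kappa\le C\eta$ for all solutions.

The term $\|w\|_{L^2(Q)}$ is compact. By the compactness--uniqueness argument of \cite{BLR}, it can be removed for $T_0>T$ unless the uncontrolled system has a nonzero solution $e^{i\xi t}(u(x),y(x))$ with $\xi\in\mathbb R\setminus\{0\}$ and $u=0$ on $\omega$. For such a solution the first equation gives $y=0$ on $\omega_b$. The functions $u\pm iy$ solve scalar elliptic equations and vanish on $\omega_b$, so they are zero by unique continuation.
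\end{proof}

\begin{theorem}\label{positive}
Let $B$ be given by \eqref{Ba}.
\begin{enumerate}
\item[(i)] If some linear feedback uniformly stabilizes $\kappa$, then $\kappa\in\cM_{\rm obs}$.
\item[(ii)] If \eqref{minphase} holds, the equation $k*v=-\sqrt a\,u_t$ defines a linear feedback, independent of $\kappa$, that exponentially stabilizes every $\kappa\in\cM_{\rm obs}$.
\item[(iii)] If $J=2$ and $|\mu_1|\ne|\mu_2|$, then for each $\kappa\in\cM_{\rm obs}$ there is a linear feedback, depending on $\kappa$, that brings the energy to zero in finite time.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Choose $T$ such that $\|W(T)\|_\kappa\le\frac12\|W_0\|_\kappa$ for all $W_0$. We have
$$
\langle W(T),G_\kappa(T)W_0\rangle_\kappa-\|W_0\|_\kappa^2=\int_0^T\langle (k*v)(t),B^*G_\kappa(t)W_0\rangle_\cU\,dt
$$
and $\|k*v\|_{L^2(0,T;\cU)}\le C\|W_0\|_\kappa$. This gives \eqref{obs}.

(ii) Letting $s\to+\infty$ in \eqref{minphase} shows that $\mu_1\ne0$. So $v$ is determined step by step, and \eqref{causal} holds. The state solves $W'=(\cA_\kappa-BB^*)W$, which is exponentially stable by \eqref{obs} and \cite{Haraux}. Since $\widehat k$ is Lipschitz on $\{\re s\ge-1\}$, the function $1/\widehat k$ is bounded on $\{\re s\ge-\gamma\}$ for small $\gamma>0$. For such $\gamma$, smaller than the decay rate of $W$, the Paley--Wiener theorem gives $\|e^{\gamma t}v\|_{L^2(0,\infty;\cU)}\le C\|W_0\|_\kappa$. Hence \eqref{decay} holds.

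(iii) This is the classical predictor construction \cite{Artstein}. The operator $M_\kappa$ is invertible by a Neumann series, and $\mathcal Q=\int_0^{T_0}G_\kappa(-t)BB^*G_\kappa(t)\,dt$ is invertible by \eqref{obs}. Take $v(t)=-B^*G_\kappa(t)\mathcal Q^{-1}M_\kappa^{-1}W(0)$ on $(0,T_0)$, and $v=0$ afterwards. Then $R_\kappa(T_0)=0$.
\end{proof}

\section{Limits of linear prediction in the case of multi-dimensional spatial domains}\label{section4}

From now on $B\in\mathcal L(\cU,\cH)$ is arbitrary. We show that the control at time $t$ cannot be correlated, for all speeds in an open set, with a suitable free wave at a time $s$ with $|s|>t$. The proof has three ingredients.
\begin{enumerate}
\item \textbf{A long ray that does not retrace itself.} It keeps meeting new parts of the medium. This is where $n\ge2$ is used.
\item \textbf{A phase shift.} A perturbation of $\kappa$ of size $1/\lambda$ changes the phase of a wave packet of frequency $\lambda$ by an amount of order one.
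\item \textbf{A bound on the degree.} The control depends on separated perturbations essentially as a polynomial of controlled degree.
\end{enumerate}

\subsection{Rays that do not retrace themselves}

A \emph{ray} for $\kappa$ is a continuous path $X$ in $\overline\Omega$, defined on a compact interval, with endpoints in $\Omega$ and the following properties. It meets $\partial\Omega$ at finitely many times, transversally, and obeys the law of reflection there. Between these times it is a unit speed geodesic of the metric $\kappa^{-1}dx^2$.

\begin{lemma}\label{lemray}
Let $\cO\subset\cM$ be nonempty and open, and let $L>0$. There are $\kappa\in\cO$ and a ray $X:[0,L]\to\overline\Omega$ for $\kappa$ such that $X(s)=X(s')$ for only finitely many pairs $s\ne s'$.
\end{lemma}

\begin{proof}
Call a ray on $[0,L]$ \emph{oblique} if it never meets the boundary along the normal. Such a ray is locally injective. Obliqueness persists under small changes of $\kappa$ and of the initial point in the unit sphere bundle. Almost every initial point generates a ray \cite[Chapter 6]{CFS}. Those that lead to a normal incidence lie in countably many smooth images of $n$-dimensional manifolds. Since $n<2n-1$, they form a null set. So oblique rays exist for every $\kappa$. Call a ray \emph{closed} if $(X,\dot X)(\ell)=(X,\dot X)(0)$ for some $\ell\in(0,L]$.

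\underline{An oblique ray with infinitely many self-intersections is closed.} Take distinct pairs $(s_j,s_j')\to(s,s')$ with $s_j<s_j'$ and $X(s_j)=X(s_j')$. Local injectivity gives $s\ne s'$. After extraction, all $s_j$ belong to one geodesic arc and all $s_j'$ belong to one geodesic arc. The tangents of these arcs at $s$ and $s'$ are parallel, since otherwise the intersection would be isolated. Near that point both arcs therefore lie on one geodesic of a smooth extension of the metric. It follows that, for large $j$, the times $s_j,s_j'$ are not reflection times and $\dot X(s_j)=\pm\dot X(s_j')$. With the minus sign, $X(s_j+t)=X(s_j'-t)$, which contradicts local injectivity at $(s_j+s_j')/2$. So the ray is closed, with period $s_j'-s_j$.

\underline{Some oblique ray is not closed.} Suppose that all oblique rays are closed, for all $\kappa\in\cO$. Fix $\kappa_0\in\cO$, and let $\ell(z)\le L$ be the least period of the oblique ray with initial point $z$. If $z_j\to z$, every limit point of $\ell(z_j)$ is a positive integer multiple of $\ell(z)$. Choose $z_0$ with $\ell(z_0)>\frac12\sup\ell$. Then $\ell$ is continuous at $z_0$. Consequently the Poincar\'e map $P_0$ of this closed ray $X$, on a small section through $z_0$, is the identity near $z_0$.

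By the argument of the first step, $X$ has finitely many self-intersections during its least period. Choose a small ball in $\Omega$, away from $X(0)$, that $X$ crosses along a single short arc in each period. Let $\nu$ be a parallel unit normal field along this arc. Choose a smooth function $q$, supported in the ball, that vanishes on the arc and has Riemannian gradient $\chi(s)\nu(s)$ there, with $\chi\ge0$ and $\chi\not\equiv0$. Put $\kappa_\varepsilon=\kappa_0(1+\varepsilon q)$. The normal variation $Y$ of the ray issued from $z_0$ enters the ball with $Y=Y'=0$ and solves the Jacobi equation
$$
Y''+\mathrm{Riem}(Y,\dot X)\dot X=-\tfrac12\chi\nu .
$$
If the arc has length $\delta$, then at its end $Y'=-\frac12\big(\int\chi\big)(\nu+O(\delta^2))$, which is nonzero for small $\delta$. The remaining part of the flow maps transversal sections diffeomorphically onto each other. Thus the Poincar\'e map $P_\varepsilon$ for $\kappa_\varepsilon$ satisfies $\zeta:=\partial_\varepsilon P_\varepsilon(z_0)|_{\varepsilon=0}\ne0$. Since $P_0$ is the identity, in local coordinates we have
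$$
P_\varepsilon^{\,j}(z_0)=z_0+j\varepsilon\zeta+O(\varepsilon^2)\ne z_0\qquad(1\le j\le L/\ell(z_0))
$$
for small $\varepsilon\ne0$. The ray for $\kappa_\varepsilon$ issued from $z_0$ is oblique. A period of it in $(0,L]$ would be close to some $j\ell(z_0)$ and would give $P_\varepsilon^{\,j}(z_0)=z_0$. So it is not closed, which is a contradiction.
\end{proof}

\subsection{Phase shift of a Gaussian beam}

We use the Gaussian beams of \cite{Ralston}; see also \cite{KKL}. Let $X$ be a ray for $\kappa_0$ on an interval containing $0$, with $X(0)\in\Omega$. For large $\lambda$ there are smooth functions $\phi=\phi_\lambda(t,x)$, vanishing for $x\in\partial\Omega$, with $\|(\phi,\phi_t)(0)\|_{\kappa_0}=1$, such that
\begin{equation}\label{beam}
\phi_{tt}-\dv(\kappa_0\nabla\phi),\qquad \phi,\qquad |x-X(t)|\,\nabla_{t,x}\phi,\qquad \lambda^{-1}\phi_{tt}-i\phi_t
\end{equation}
tend to zero in $L^2(\Omega)$ as $\lambda\to\infty$, uniformly in $t$. Indeed, $\phi$ is a sum of terms $\lambda^{n/4-1}e^{i\lambda\psi}A$, one for each geodesic arc, and of a boundary correction of arbitrarily high order in $1/\lambda$. The imaginary part of $\psi$ is comparable to the squared distance to the extended arc. The last property in \eqref{beam} comes from the normalization $\psi_t=1$ on the ray, which is preserved by propagation and by reflection.

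\begin{lemma}\label{lembeam}
Let $g=(\phi,\phi_t)(0)$, let $q\in C_c^\infty(\Omega)$ be real, and put $\kappa=\kappa_0(1+q/\lambda)$. As $\lambda\to\infty$,
$$
G_\kappa(t)g=e^{i\varphi(t)}(\phi,\phi_t)(t)+o(1)\ \text{ in }\cH,\qquad\text{where }\varphi(t)=\frac12\int_0^t(b+q)(X(s))\,ds,
$$
uniformly on the interval of definition of $X$.
\end{lemma}

\begin{proof}
The energy of $\phi$ is bounded. By \eqref{beam}, we have in $L^2(\Omega)$
$$
\lambda^{-1}\dv(\kappa_0q\nabla\phi)=\lambda^{-1}q\,\phi_{tt}+o(1)=iq\,\phi_t+o(1).
$$
Since $\varphi'$ is Lipschitz and $\phi=o(1)$, it follows that
$$
\big(\partial_t^2-\dv(\kappa\nabla\,\cdot\,)-ib\,\partial_t\big)(e^{i\varphi}\phi)=ie^{i\varphi}(2\varphi'-b-q)\phi_t+o(1).
$$
The right-hand side is $o(1)$, because $|2\varphi'(t)-(b+q)(x)|\le C|x-X(t)|$. The Cauchy data of $e^{i\varphi}\phi$ at time $t$ differ from $e^{i\varphi}(\phi,\phi_t)$ by $o(1)$ in $\cH$. The energy estimate concludes the proof.
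\end{proof}

\subsection{Degree of the closed-loop control}

Let $\EE$ denote the average over $\sigma\in\{0,1\}^N$. For $S\subset\{1,\dots,N\}$ and a family $f_\sigma$ of vectors or operators, we put
$$
\chi_S(\sigma)=(-1)^{\sum_{i\in S}\sigma_i},\qquad f[S]=\EE(\chi_Sf).
$$
Then $f_\sigma=\sum_S\chi_S(\sigma)f[S]$ and $\chi_S\chi_{S'}=\chi_{S\triangle S'}$. The family has \emph{degree} at most $l$ if $f[S]=0$ whenever $|S|>l$. The degree of a product is at most the sum of the degrees.

Fix $\kappa_0\in\cM$, and let $\dist$ be the path distance of $\kappa_0^{-1}dx^2$ in $\overline\Omega$. Let $p_1,\dots,p_N\in C_c^\infty(\Omega)$ be nonpositive, and suppose that
$$
\kappa_\sigma=\kappa_0+\sum_i\sigma_ip_i>0\qquad\text{for all }\sigma.
$$
We abbreviate the index $\kappa_\sigma$ to $\sigma$.

\begin{lemma}\label{lemdegree}
Suppose that $\dist(\supp p_i,\supp p_j)>d'>0$ for $i\ne j$. Let $\cK$ and $W_0$ be independent of $\sigma$, and let
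$$
v^m_\sigma=\sum_{l<m}\cN_\sigma^{\,l}\,\cK\big(G_\sigma(\cdot)W_0\big).
$$
Then $v^m[S](t)=0$ for almost every $t<(|S|-m)d'$.
\end{lemma}

\begin{proof}
\underline{The free group has degree at most one for $0\le t\le d'$.} Fix $i\ne j$ and all the entries of $\sigma$ except $\sigma_i$ and $\sigma_j$. Denote the four resulting coefficients by $\kappa^{00},\kappa^{10},\kappa^{01},\kappa^{11}$. Let $w^{00},w^{10},w^{01},w^{11}$ be the corresponding solutions of \eqref{free}, with the same initial data in the common domain.

The difference $z=w^{10}-w^{00}$ has zero initial data. It solves the equation with coefficient $\kappa^{10}$ and source $F=\dv(p_i\nabla w^{00})$. Put $\delta(x)=\dist(x,\supp p_i)$. Since $\kappa^{10}\le\kappa_0$, we have $\kappa^{10}|\nabla\delta|^2\le1$ a.e. Moreover $\delta=0$ on the support of $F$, and the term $ibz_t$ does not contribute to the local energy balance. Hence, for $\beta>0$ and $t\ge0$,
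$$
\frac{d}{dt}\int_\Omega e^{\beta(\delta(x)-t)}\big(|z_t|^2+\kappa^{10}|\nabla z|^2\big)\,dx\le2\|F\|_{L^2}\|z_t\|_{L^2}.
$$
Integrating and letting $\beta\to\infty$, we find $\nabla z=0$ where $\delta>t$. So for $0\le t\le d'$,
$$
p_j\nabla(w^{10}-w^{00})=0,\qquad\text{and likewise}\qquad p_i\nabla(w^{01}-w^{00})=0.
$$
These two identities give
$$
\kappa^{11}\nabla(w^{10}+w^{01}-w^{00})=\kappa^{10}\nabla w^{10}+\kappa^{01}\nabla w^{01}-\kappa^{00}\nabla w^{00}.
$$
By uniqueness, $w^{11}=w^{10}+w^{01}-w^{00}$ on $[0,d']$. By density, all mixed second differences of $\sigma\mapsto G_\sigma(t)$ vanish, which proves the claim.

Since $G_\sigma(t)=G_\sigma(t/l)^l$, the degree of $G_\sigma(t)$ is at most $l$ for $0\le t\le ld'$. Thus
\begin{equation}\label{degG}
G[S](t)=0\qquad\text{for }0\le t\le(|S|-1)d'.
\end{equation}

\underline{Each passage through the loop costs one unit.} Say that a family of functions of $t\ge0$ has \emph{order} $l$ if, for every $S$, its coefficient of index $S$ vanishes a.e.\ for $t<(|S|-l)d'$. By \eqref{degG}, $G_\sigma(\cdot)W_0$ has order $1$. The maps $\cK$ and $v\mapsto B(k*v)$ preserve the order, because they are linear, causal and independent of $\sigma$.

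If $v_\sigma$ has order $l$ and $f_\sigma=B(k*v_\sigma)$, then
$$
(\cD v)[S](t)=\sum_{S_1\triangle S_2=S}\int_0^tG[S_1](t-s)\,f[S_2](s)\,ds .
$$
The integrand vanishes a.e.\ unless $t-s\ge(|S_1|-1)d'$ and $s\ge(|S_2|-l)d'$. As $|S|\le|S_1|+|S_2|$, the family $\cD_\sigma v_\sigma$ has order $l+1$. By induction, every term of $v^m_\sigma$ has order $m$.
\end{proof}

\subsection{The prediction estimate}

\begin{theorem}\label{noprediction}
Let $\cK$ be a linear feedback, let $\cO\subset\cM$ be nonempty and open, and let $L,\theta,\varepsilon>0$. Fix one of the two signs $\pm$. There are $\kappa_0\in\cO$, an integer $N$ and, for all large $\lambda$, a vector $g\in\cH$ and coefficients $\kappa_\sigma\in\cO$, $\sigma\in\{0,1\}^N$, with the following properties. The coefficient of index $\sigma=0$ is $\kappa_0$. As $\lambda\to\infty$, every $\kappa_\sigma$ tends to $\kappa_0$ in $C^\infty$, and:
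\begin{enumerate}
\item[(i)] For all $\sigma$ and $r,r'\in[-L,L]$, the product $\langle G_\sigma(r)g,G_\sigma(r')g\rangle_\sigma$ tends to $1$ if $r=r'$, and to $0$ otherwise.
\item[(ii)] For all $\sigma$ and $s\in[0,L]$, we have $G_\sigma(\mp s)g-G_0(\mp s)g\to0$.
\item[(iii)] Let $W_0$ depend on $\lambda$ but not on $\sigma$, with $\|W_0\|_{\kappa_0}\le2$. If $r\in\mathbb R$ and $T>0$ satisfy $t+\theta\le\pm(t+r)\le L$ for all $t\in[0,T]$, then
$$
\limsup_{\lambda\to\infty}\big|\EE\langle Z_\sigma(T)W_0,G_\sigma(r)g\rangle_\sigma\big|\le\varepsilon .
$$
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume that $\cO\subset\cM_\Lambda$. By Lemma \ref{lemray}, applied with length $4L+1$, and a shift of time, there are $\kappa_0\in\cO$ and a ray $X:[-2L,2L]\to\overline\Omega$ with finitely many self-intersections such that $X(0)\in\Omega$ and $X(s)\ne X(0)$ for $s\ne0$. Let $g$ be the vector of Lemma \ref{lembeam}. We shall choose an integer $m$, then $d>0$, then $\varrho\in(0,d/4)$, and only afterwards let $\lambda\to\infty$.

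\underline{Position of the perturbations.} Consider the finite set consisting of $0$ and of those $s\in[0,L]$ for which $\pm s$ is a time of reflection or of self-intersection. Remove from $[0,L]$ open intervals around these points, of total length at most $\theta/4$. What remains is a union $\mathcal I$ of finitely many closed intervals, say $\nu$ of them.

Short interior geodesics minimize length, and each point $X(\pm s)$ with $s\in\mathcal I$ is visited only once. By compactness there is $\delta_0>0$ such that
\begin{equation}\label{separation}
\dist\big(X(\pm s),X(\pm s')\big)\ge\min(|s-s'|,\delta_0)\qquad(s\in\mathcal I,\ |s'|\le2L).
\end{equation}
For $d<\delta_0$, let $s_1<\dots<s_N$ be the points of $\mathcal I\cap d\mathbb Z$, and put $S(s)=\{i:s_i<s\}$. Then
\begin{equation}\label{count}
N\le L/d,\qquad |S(s)|\ge\frac{s-\theta/4}{d}-\nu\quad(0\le s\le L).
\end{equation}
For small $\varrho$, the closed balls $K_i$ with centres $X(\pm s_i)$ and radius $\varrho$, for the distance $\dist$, are contained in $\Omega$. By \eqref{separation}, their mutual distances exceed $d':=d-3\varrho$, and $X(\pm s)\in K_i$ only when $|s-s_i|\le\varrho$. Choose smooth functions $q_i\le0$, supported in $K_i$, with $\int q_i(X(s))\,ds=-2\pi$. We define
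$$
\kappa_\sigma=\kappa_0\Big(1+\lambda^{-1}\sum_i\sigma_iq_i\Big).
$$
These coefficients tend to $\kappa_0$ in $C^\infty$, and so they belong to $\cO$ for large $\lambda$.

\underline{The free wave.} By Lemma \ref{lembeam} and \eqref{beam}, the energy of $G_\sigma(s)g$ concentrates at $X(s)$. Hence $\langle G_\sigma(s)g,g\rangle_\sigma\to0$ for $0<|s|\le2L$, which gives (i). The part $X(\mp s)$, $s\ge0$, of the ray meets no $K_i$, which gives (ii). Each crossing of a ball $K_i$ with $\sigma_i=1$ multiplies $e^{i\varphi}$ by $-1$. Therefore
\begin{equation}\label{parity}
G_\sigma(\pm s)g=\chi_{S(s)}(\sigma)\,G_0(\pm s)g+o(1),
\end{equation}
uniformly for $s\in[0,L]$ outside $\mathcal E=\bigcup_i[s_i-\varrho,s_i+\varrho]$. The measure of $\mathcal E$ is at most $2L\varrho/d$.

\underline{The correlation.} The hypothesis of (iii) implies $T\le L$. Writing $s=\pm(t+r)$, we have
\begin{equation}\label{correlation}
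\EE\langle Z_\sigma(T)W_0,G_\sigma(r)g\rangle_\sigma=\int_0^T\EE\langle Bv_\sigma(t),G_\sigma(\pm s)g\rangle_\sigma\,dt .
\end{equation}
Replace $v_\sigma$ by the partial sum $v_\sigma^m$, and discard the times $t$ for which $s\in\mathcal E$. By \eqref{powers} and the Cauchy--Schwarz inequality, this changes \eqref{correlation} by at most
\begin{equation}\label{error}
C\big(2^{-m}+(\varrho/d)^{1/2}\big).
\end{equation}
The constant depends only on $\cK,B,k,\Lambda$ and $L$. In particular it is independent of $m,d,\varrho$ and $N$. By \eqref{parity}, and since $\kappa_\sigma\to\kappa_0$, the remaining integral equals
\begin{equation}\label{mainterm}
\int_{\{t\in(0,T):\ s\notin\mathcal E\}}\big\langle B\,v^m[S(s)](t),\,G_0(\pm s)g\big\rangle_{\kappa_0}\,dt+o(1).
\end{equation}

Choose $m$ with $C2^{-m}\le\varepsilon/2$. Then choose $d$ with $(\nu+m)d<\theta/4$. Finally choose $\varrho$ with $3L\varrho/d<\theta/4$ and $C(\varrho/d)^{1/2}\le\varepsilon/2$. By \eqref{count},
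$$
(|S(s)|-m)d'\ge s-\frac\theta4-\frac{3L\varrho}{d}-(\nu+m)d>s-\theta\ge t .
$$
Lemma \ref{lemdegree}, with $p_i=\kappa_0q_i/\lambda$, shows that the integrand in \eqref{mainterm} vanishes almost everywhere. Only the error \eqref{error} and the term $o(1)$ remain, and (iii) follows.
\end{proof}

\section{Optimality of the threshold and of the decay rate}\label{section5}

We now apply Theorem \ref{noprediction} on each side of the threshold. The future of the wave packet gives the impossibility result, and its past gives the bound on the rate.

\subsection{The case $|\mu_2|\ge|\mu_1|$. No robust stabilization}

We treat any number of delays. The next lemma provides the amplitudes of a train of wave packets that the actuator can influence only by anticipation.

\begin{lemma}\label{lemtoeplitz}
Suppose that \eqref{minphase} fails, and let $\varepsilon>0$. There is a function $p:\mathbb R\to\mathbb R$, with finite support contained in $[0,\infty)$, such that
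$$
\sum_rp(r)^2=1,\qquad\sum_{r\ge0}p^*(r)^2\le\varepsilon^2,\qquad\text{where }p^*(r)=\sum_j\mu_jp(r+\tau_j).
$$
\end{lemma}

\begin{proof}
The subgroup $\Gamma$ of $\mathbb R$ generated by the delays is a free abelian group of finite rank. Put $\Gamma_+=\Gamma\cap[0,\infty)$. Let $\mathcal C$ be convolution by $k$ on $\ell^2(\Gamma)$, and let $\mathcal C_+$ be its restriction to the invariant subspace $\ell^2(\Gamma_+)$. Then $\mathcal C^*p=p^*$ and $\mathcal C_+^*p=p^*|_{\Gamma_+}$.

If the conclusion fails, then $\|\mathcal C_+^*p\|\ge\varepsilon\|p\|$ on $\ell^2(\Gamma_+)$, so $\mathcal C_+$ is onto. Every finitely supported sequence can be translated into $\Gamma_+$. Hence $\|\mathcal C^*p\|\ge\varepsilon\|p\|$ on $\ell^2(\Gamma)$, and the normal operator $\mathcal C$ is invertible. By Wiener's lemma, the unique solution $q\in\ell^2(\Gamma)$ of $\mathcal Cq=\mathbf 1_{\{0\}}$ belongs to $\ell^1(\Gamma)$. Since $\mathcal C_+$ is onto, $q$ is supported in $\Gamma_+$. Thus
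$$
\widehat k(s)\sum_{r\in\Gamma_+}q(r)e^{-sr}=1\qquad(\re s\ge0),
$$
and the sum is bounded. This implies \eqref{minphase}, a contradiction.
\end{proof}

For $J=2$ and $\mu_2\ne0$, one can take $p(j\tau)$ proportional to $(-\mu_1/\mu_2)^j$ for $0\le j\le j_0$, with $j_0$ large.

\begin{theorem}\label{main}
Let $n\ge2$ and $B\in\mathcal L(\cU,\cH)$. Suppose that \eqref{minphase} fails, which for $J=2$ means $|\mu_2|\ge|\mu_1|$. For every linear feedback $\cK$ there is a dense $G_\delta$ set of $\kappa\in\cM$ such that
\begin{equation}\label{nodecay}
\|R_\kappa(T)\|_\kappa\ge1\qquad\text{for all }T\ge0.
\end{equation}
In particular, the set of $\kappa$ that $\cK$ uniformly stabilizes is meagre.
\end{theorem}

The constant in \eqref{nodecay} is optimal, since $\cK=0$ gives equality.

\begin{proof}
Fix $T>0$, $\varepsilon>0$ and a nonempty open set $\cO\subset\cM_\Lambda$. By Theorem \ref{wellposed}, $\|Z_\kappa(T)\|_\kappa\le C_0$ on $\cM_\Lambda$, with $C_0$ independent of $\varepsilon$. Take $p$ from Lemma \ref{lemtoeplitz}. The function $p^*$ has finite support in $[-\tau,\infty)$, so it vanishes on $(-\theta,0)$ for some $\theta>0$. Apply Theorem \ref{noprediction} with the sign $+$, this $\theta$, the length $L=T+\tau+\max\supp p$, and the accuracy $\varepsilon/(1+\sum_r|p^*(r)|)$. We put
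$$
V_\sigma=\sum_rp(r)\,G_\sigma(-r)g,\qquad W_0=V_0 .
$$
By (i) and (ii), $\|V_\sigma\|_\sigma\to1$ and $V_\sigma-W_0\to0$. Moreover $M_\sigma^*V_\sigma=\sum_rp^*(r)G_\sigma(-r)g$, the adjoint being taken for $\langle\cdot,\cdot\rangle_\sigma$. From \eqref{residual} we obtain
\begin{align*}
\langle R_\sigma(T)W_0,V_\sigma\rangle_\sigma={}&\langle W_0,V_\sigma\rangle_\sigma+\Big\langle Z_\sigma(T)W_0,\sum_{r\ge0}p^*(r)G_\sigma(-r)g\Big\rangle_\sigma\\
&+\sum_{r\le-\theta}p^*(r)\,\langle Z_\sigma(T)W_0,G_\sigma(|r|)g\rangle_\sigma .
\end{align*}
The first term tends to $1$. By (i) and the choice of $p$, the second has modulus at most $C_0\varepsilon+o(1)$. By (iii), the average of the third has modulus at most $\varepsilon+o(1)$. Hence, for large $\lambda$, there is $\sigma$ with $\kappa_\sigma\in\cO$ and
$$
\|R_\sigma(T)\|_\sigma\ge1-(C_0+2)\varepsilon .
$$

It follows that $\{\kappa:\|R_\kappa(T)\|_\kappa>1-1/j\}$ is dense in $\cM$ for all $T>0$ and $j\ge1$. This set is open by Lemma \ref{lemR}. Intersecting over all $j$ and all rational $T>0$ gives a dense $G_\delta$ set. On it \eqref{nodecay} holds for every $T$, by norm continuity. Finally, \eqref{nodecay} and \eqref{RE} exclude uniform stabilization.
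\end{proof}

\begin{corollary}\label{iff}
Consider System \eqref{system} with $n\ge2$ under Assumption {\rm(G)}. For every $\tau>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] One linear feedback exponentially stabilizes every $\kappa$ in some $C^\infty$ neighbourhood of $\kappa\equiv1$.
\item[(b)] One linear feedback uniformly stabilizes every $\kappa$ in some nonmeagre subset of $\cM$.
\item[(c)] $|\mu_2|<|\mu_1|$.
\end{enumerate}
For several delays the same holds with {\rm(c)} replaced by \eqref{minphase}.
\end{corollary}

\begin{proof}
Baire's theorem gives (a)$\Rightarrow$(b), and Theorem \ref{main} gives (b)$\Rightarrow$(c). Lemma \ref{lemobs} and Theorem \ref{positive}(ii) give (c)$\Rightarrow$(a).
\end{proof}

When (G) holds and $|\mu_2|>|\mu_1|$, Theorem \ref{positive}(iii) shows that each speed near $1$ can be brought to rest by its own feedback. The obstruction is thus entirely one of robustness.

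\subsection{The case $|\mu_2|<|\mu_1|$. The best robust decay rate}

\begin{theorem}\label{rate}
Let $n\ge2$, $J=2$ and $0<|\mu_2|<|\mu_1|$, and put
$$
\gamma_*=\frac2\tau\log\Big|\frac{\mu_1}{\mu_2}\Big| .
$$
\begin{enumerate}
\item[(i)] For every $B\in\mathcal L(\cU,\cH)$ and every linear feedback $\cK$, the set of $\kappa$ that $\cK$ stabilizes at some rate $\gamma>\gamma_*$ is meagre.
\item[(ii)] If $\cU=\cH$ and $B=I$, then for every $\gamma\in(0,\gamma_*)$ there is a periodic linear feedback that stabilizes every $\kappa\in\cM$ at the rate $\gamma$.
\end{enumerate}
\end{theorem}

\begin{proof}
After rescaling $v$, we may take $\mu_1=1$ and $\mu_2=-\rho$, with $0<|\rho|<1$. Then
$$
M_\kappa=I-\rho\,G_\kappa(-\tau),\qquad M_\kappa^{-1}=\sum_{l\ge0}\rho^lG_\kappa(-l\tau),\qquad|\rho|=e^{-\gamma_*\tau/2}.
$$

\underline{Upper bound.} For fixed $K$ and $\gamma$, the set of $\kappa$ satisfying \eqref{decay} is closed, by Theorem \ref{wellposed}. Countably many pairs $(K,\gamma)$ suffice to cover the set in (i). It is therefore enough to prove that $\gamma\le\gamma_*$ whenever \eqref{decay} holds, with the same $K$, on a nonempty open set $\cO\subset\cM_\Lambda$. On such a set, \eqref{residual} and \eqref{RE} give
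\begin{equation}\label{ZM}
\|M_\kappa^{-1}+Z_\kappa(T)\|_\kappa=\|M_\kappa^{-1}R_\kappa(T)\|_\kappa\le Ce^{-\gamma T}\qquad(T>0).
\end{equation}
Fix an integer $j>2/\tau$ and $\varepsilon>0$, and put $T=j\tau/2-1$. Choose $L\ge j\tau$ with $\sum_{l\tau>L}|\rho|^l\le\varepsilon$. Apply Theorem \ref{noprediction} with the sign $-$ and $\theta=1$, and take $W_0=g$ and $r=-j\tau$. Its part (iii) applies, because $t+1\le j\tau-t\le L$ on $[0,T]$. By its part (i),
$$
\big|\langle M_\sigma^{-1}g,G_\sigma(-j\tau)g\rangle_\sigma-\rho^j\big|\le\varepsilon+o(1).
$$
Averaging over $\sigma$ and using \eqref{ZM}, we get $|\rho|^j\le Ce^{-\gamma(j\tau/2-1)}+2\varepsilon$. Letting $\varepsilon\to0$ and then $j\to\infty$ yields $\gamma\le\gamma_*$.

\underline{A feedback approaching the bound.} The controller first absorbs the wave. It then emits a weak time-reversed copy, as a time-reversal mirror does \cite{Fink}, and reads the past of the original wave from that copy.

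The map $\Theta(w,p)=(\overline w,-\overline p)$ is an involution of $\cH$. For every $\kappa$ it is an isometry and satisfies $\Theta G_\kappa(t)=G_\kappa(-t)\Theta$. Let $h=\tau/2$, $m\ge2$, $P=(m+2)\tau$ and $\varepsilon\in(0,1)$, and define $\beta$ by $e^{-\beta h}=\varepsilon^2$. Put
$$
F(s)=\begin{cases}e^{\beta s}W(s),&0\le s\le h,\\ \varepsilon^{-1}\Theta W(\tau-s),&-(m-1)\tau\le s<0,\end{cases}
$$
and
$$
v(t)=\begin{cases}
-\beta W(t),&0<t<h,\\
\varepsilon h^{-1}\Theta F(\tau-t),&h<t<\tau,\\
\rho\,v(t-\tau),&\tau<t<m\tau,\\
-h^{-1}\sum_{j=m}^{2m-1}\rho^jF(t-j\tau),&m\tau<t<m\tau+h,\\
0,&m\tau+h<t<P.
\end{cases}
$$
Repeated with period $P$, this rule is a linear feedback that does not involve $\kappa$.

Fix $\kappa$ and write $G=G_\kappa$. On $[0,h]$ we have $W(t)=e^{-\beta t}G(t)W_0$, so $F(s)=G(s)W_0$ there. On $(h,\tau)$ the force is $\varepsilon h^{-1}G(t-\tau)\Theta W_0$, and on $(\tau,m\tau)$ it vanishes. Therefore
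$$
W(t)=\varepsilon^2G(t)W_0+\varepsilon\,G(t-\tau)\Theta W_0\qquad(\tau\le t\le m\tau).
$$
It follows that $\|F(s)-G(s)W_0\|_\kappa\le\varepsilon\|W_0\|_\kappa$ on $[-(m-1)\tau,h]$. We also have
$$
\int_0^\tau G(-t)v(t)\,dt=-(1-\varepsilon^2)W_0+\varepsilon\,G(-\tau)\Theta W_0 .
$$
For $j<m$, the contribution of $(j\tau,(j+1)\tau)$ to $Z_\kappa(P)W_0$ is $\rho^jG(-j\tau)$ applied to this vector. Adding the contribution of $(m\tau,m\tau+h)$, we obtain
$$
\Big\|Z_\kappa(P)+\sum_{j=0}^{2m-1}\rho^jG(-j\tau)\Big\|_\kappa\le\frac{2\varepsilon}{1-|\rho|}.
$$
The sum telescopes when multiplied by $M_\kappa$. Since $v=0$ on $(P-\tau,P)$, we conclude that
$$
\|W(P)\|_\kappa=\|R_\kappa(P)W_0\|_\kappa\le\Big(e^{-\gamma_*m\tau}+\frac{4\varepsilon}{1-|\rho|}\Big)\|W_0\|_\kappa .
$$
Choose $m$ with $\gamma_*m>\gamma(m+2)$, and then $\varepsilon$ so that the factor is at most $e^{-\gamma P}$. Neither choice depends on $\kappa$. No command is in transit at time $P$, so the estimate can be iterated. Together with Theorem \ref{wellposed} on one period, it gives \eqref{decay}.
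\end{proof}

\begin{remark}
Theorems \ref{main} and \ref{rate}(i) also hold for a single real wave equation with a bounded control operator, which includes the internal control setting of \cite{NP}. Indeed, take $b=0$ and apply independent copies of the given control operator and feedback to $u$ and to $y$. The operator in \eqref{residual} is then the direct sum of two copies of the scalar one. It has the same norm, and the decay rates are unchanged.
\end{remark}

\end{document}
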